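# Sharp Asymptotics of the Minimum Age Violation Probability in a Generate-at-Will System with Parallel Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generate-at-will status update system with one source, $n\ge2$ parallel exponential servers, and instantaneous acknowledgments. Out-of-order packets are either discarded at the monitor or preempted at the source, and no other packet is preempted. For two servers, Akar and Ulukus found that freezing the source after each transmission gives a moderate reduction in mean age of information (AoI) and none in mean peak AoI (PAoI). We determine how far the tails of these processes can be reduced. Let the service rates $\mu_1\ge\dots\ge\mu_n$ be fixed and sum to one, and let $\gamma=\sum_k k\mu_k$. As $x\to\infty$, the smallest probabilities that PAoI and AoI exceed $x$, over all causal policies tuned to $x$, are asymptotic to $Cx^\gamma e^{-x}$ and $Cx^\gamma e^{-x}/\ln x$, with an explicit constant $C$. Both are attained by deterministic freezing for about $\ln x$ time units. In contrast, the AoI tail is at least of order $x^ne^{-x}$ under work-conserving policies and under Erlang freezing of any fixed order, whereas $\gamma\le(n+1)/2$. We also prove that, with preemption at the source, the minimum mean PAoI is $\prod_i(1+\mu_i)$ and is attained without freezing.

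## I. Introduction

A remote monitor can act only on the status updates that have reached it. The age of information (AoI) $\Delta(t)$ is the time elapsed since the freshest of these updates was generated [1], and the peak AoI (PAoI) $\Phi_l$ is the value of this process just before it is refreshed [2]. For a monitor that can tolerate an age of at most $x$, the relevant metrics are the violation probabilities $\mathbb P(\Delta>x)$ and $\mathbb P(\Phi>x)$.

Parallel communication paths are a natural way to make violations rare. Akar and Ulukus [3] consider a generate-at-will (GAW) source with two exponential servers and compare two policies. The zero wait (ZW) policy keeps both servers busy and discards out-of-order packets at the monitor. Their freeze/preempt (F/P) policy suspends sampling for an Erlang distributed time after each transmission starts, prefers the faster server, and preempts out-of-order packets at the source. They obtain the AoI and PAoI distributions of both policies in matrix exponential form. In their numerical study, F/P lowers mean AoI by up to 13.6%, while its freezing component does not lower mean PAoI.

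In this paper, we ask how far the tails of these distributions can be improved by any causal policy. We allow any fixed number $n\ge2$ of exponential servers, with rates $\mu_1\ge\dots\ge\mu_n$ summing to one. We keep the rule of [3] that only out-of-order packets may be preempted.

The answer comes from the following trade-off. A violation occurs when no packet generated in a window of length $x$ is received within that window. A server that holds an older packet when the window opens can waste one completion anywhere in the window, which multiplies the violation probability by a factor of order $x$. Keeping server $i$ idle for $w$ time units multiplies it by $e^{\mu_iw}$. Freezing makes the first loss rare at the price of the second, and the two balance at a freezing time of about $\ln x$.

Our contributions in this setting are the following.

- We prove lower bounds on both violation probabilities for all causal policies, and match them, including the leading constant, as $x\to\infty$. The optimal power of $x$ is $\gamma=\sum_kk\mu_k$. The matching policy has one deterministic freezing time per server, chosen as a function of $x$.
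- We show that the AoI violation probability of work-conserving policies, and of F/P with a fixed Erlang order and any freezing rate, exceeds the optimum by a factor of order at least $x^{n-\gamma}\ln x$. F/P with one suitably chosen deterministic freezing time is asymptotically within a constant factor of the optimum. For two servers, this factor is at most $5/4$.
- With preemption at the source, we prove that every work-conserving policy minimizes mean PAoI. This establishes the numerical observation of [3] for any $n$ and for state-dependent freezing.

Section II reviews related work, Section III collects two tools, and Section IV defines the model. The results are stated and proved in Section V. Section VI evaluates the constants, and Section VII concludes.

## II. Related Work

For a single server, Yates [4] and Sun *et al.* [5] showed that deliberate waiting can reduce age, and [5] treats general non-decreasing age penalties. Freezing is a multi-server form of this idea. Tail objectives have been optimized in other settings. Reference [6] finds the optimal large-deviation exponent for multi-user scheduling over erasure channels. Reference [7] minimizes quantile-based risk measures of AoI for one server with controlled preemption.

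For parallel servers with exogenous arrivals, [8] and [9] analyze mean AoI, and [10] proves optimality properties of last-generated-first-served scheduling, including replication. Reference [11] bounds the age tails of given parallel systems, and [12] derives exact age distributions for the Erlang loss system. In these models, acknowledgments do not control the sampling times.

The closest work concerns GAW systems with two servers. Mean AoI and PAoI under ZW are derived in [13]. The ideas of freezing after each start and of preferring the faster server, both used by our policy, are due to [3]. Reference [14] analyzes deterministic freezing in discrete time with phase-type service, and tunes it numerically for mean AoI. These works evaluate specified families of policies. To our knowledge, neither a sharp lower bound on the age tails over all policies nor the exponent $\gamma$ has been obtained before, even for two servers.

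## III. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\mu(B)=\sum_{i\in B}\mu_i$. Asymptotic notation refers to $x\to\infty$ with $n$ and the rates fixed. In the lower bounds, it is uniform over policies and histories.

Let $r_1,\dots,r_n$ be positive and sum to one. Let $y_k>0$, let $\tau_k$ be real, and put $\bar\tau=\sum_kr_k\tau_k$. The weighted arithmetic-geometric mean inequality gives

$$\sum_{k=1}^ny_ke^{\bar\tau-\tau_k}\ \ge\ \prod_{k=1}^n\Big(\frac{y_k}{r_k}\Big)^{r_k},\tag{1}$$

with equality when $y_ke^{-\tau_k}/r_k$ does not depend on $k$. The right side does not involve the $\tau_k$.

Next, consider independent exponential servers with total rate one, operated by a deterministic causal rule. Fix a feasible list of completions, on servers $i_1,\dots,i_c$ at times $0<\xi_1<\dots<\xi_c\le y$. The probability density that these are exactly the completions in $(0,y]$ is

$$\mu_{i_1}\cdots\mu_{i_c}\,e^{J-y},\qquad J=\sum_i\mu_iI_i,\tag{2}$$

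where $I_i$ is the resulting idle time of server $i$ in $(0,y]$. This holds because $y-J$ is the integral of the total completion rate.

## IV. System Model

A source sends updates to a monitor over $n\ge2$ servers with rates $\mu_1\ge\dots\ge\mu_n>0$. The time unit is chosen so that $\sum_i\mu_i=1$. Each server has an independent Poisson clock of its own rate. A packet in service is received at the next point of that clock, without error, and is acknowledged instantly. Initially the system is empty and $\Delta(0)=0$.

A *start* consists of taking a sample and placing it on an idle server. Packets are ordered by their starts. Simultaneous starts are allowed and are ordered by the source, as in the limit of vanishing freezing times. A packet is *obsolete* once a later packet has been received, and it is *successful* if it is received without being obsolete. We consider both treatments of obsolete packets in [3].

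- **Mode D:** an obsolete packet completes service and is discarded at the monitor.
- **Mode P:** an obsolete packet is preempted immediately.

No other preemption is allowed. Let $t_l$ and $d_l$ be the start and reception times of the $l$th successful packet. Its system time is $u_l=d_l-t_l$, and $\Phi_l=d_{l+1}-t_l$.

A *policy* $\pi$ is any causal, possibly randomized, rule that makes infinitely many starts almost surely. We include its private randomness in the history at time zero. No information arrives between completions. Hence, given the history, the source has a *schedule* of planned start times for the idle servers, possibly infinite, which it follows until the next completion. We define

$$p_\Delta^\pi(x)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(\Delta(t)>x)\,dt,\qquad p_\Phi^\pi(x)=\limsup_{L\to\infty}\frac1L\sum_{l=1}^L\mathbb P(\Phi_l>x).$$

The mean PAoI is $\limsup_L L^{-1}\sum_{l\le L}\mathbb E[\Phi_l]$.

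Finally, we define the policy $\mathrm{FP}(F_1,\dots,F_n)$. It makes its first start on server 1 at time zero. Thereafter, it starts a packet on server $j$ as soon as $j$ is the idle server of smallest index and at least $F_j$ time units have passed since the most recent start on any server. With equal $F_j$, this is deterministic F/P in mode P, and its freeze-only version in mode D.

## V. Analytical Results

Put $\theta_k=1$ in mode D and $\theta_k=k!$ in mode P. Define $a_0=1$ and

$$a_k=\frac{\mu_1\cdots\mu_k}{\theta_k},\qquad \gamma=\sum_{k=1}^nk\mu_k,\qquad C=\prod_{k=1}^n\Big(\frac{a_k}{\mu_k}\Big)^{\mu_k}.\tag{3}$$

Since the rates are sorted, $1<\gamma\le(n+1)/2$, with equality on the right for identical servers.

**Theorem 1.** *In either mode of the model of Section IV, with $n$ and the rates fixed and $x\to\infty$,*

$$\inf_\pi p_\Phi^\pi(x)\sim Cx^\gamma e^{-x},\qquad \inf_\pi p_\Delta^\pi(x)\sim\frac{Cx^\gamma e^{-x}}{\ln x}.$$

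*Both asymptotics are attained by* $\mathrm{FP}(F_1,\dots,F_n)$ *with*

$$F_1=\ln x-\ln\ln x,\qquad F_k=\ln\frac{\theta_{k-1}\mu_{k-1}x}{\theta_k},\quad 2\le k\le n.\tag{4}$$

Section V-A treats the existing policies. Sections V-B and V-C prove Theorem 1, and Section V-D treats mean PAoI.

### A. Work-Conserving Policies and Erlang Freezing

**Proposition 1.** *The following hold in either mode.*

*(a) Let $\sigma_k$ be the $k$th elementary symmetric polynomial of the rates. Every policy that keeps all servers busy has*

$$p_\Delta^\pi(x)=e^{-x}\sum_{k=0}^n\frac{\sigma_kx^k}{\theta_k}\sim a_nx^ne^{-x}.\tag{5}$$

*(b) Suppose that each start is followed by an independent Erlang-$K$ freeze of mean $1/\lambda$, and that a start is made whenever a server is idle and no freeze is in progress. Then $p_\Delta^\pi(x)\ge c_Kx^ne^{-x}$ for all $x>0$ and $\lambda>0$, where $c_K>0$ depends only on $K$ and the rates.*

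*Proof.* (a) For fixed $t>0$, almost surely $\Delta(t+x)>x$ exactly when all packets received in $(t,t+x]$ were in service at $t$. Any $k$ of these packets can be the ones received. They can arrive in any order in mode D, and only in their own order in mode P. Each order has volume $x^k/k!$, so (2) with $J=0$ gives (5).

(b) First let $K\lambda\ge1/2$. From any state at time $t$, with probability bounded below independently of $\lambda$, no clock has a point in $(t,t+1]$ and the at most $n$ freezes needed to fill the servers end by $t+1$. Given that all servers are busy at $t+1$, (2) shows that exactly these $n$ packets are received in the next $x$ time units with probability at least $a_nx^ne^{-x}$. In that case $\Delta(t+1+x)>x$.

Now let $K\lambda<1/2$. If no freeze is in progress at $t$, all servers are busy and the next completion triggers one. Thus a freeze is in progress at some time in $[t,t+1)$ with probability at least $1-e^{-1}$. From the first such time, its current phase lasts more than $x+1$ with probability at least $e^{-(x+1)/2}$. Again $\Delta(t+1+x)>x$. Since $x^ne^{-x/2}$ is bounded, the claim follows. ∎

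In mode D, (5) is the usual product $\prod_i(1+\mu_ix)e^{-\mu_ix}$ for independent ZW servers.

### B. Lower Bounds for All Policies

The proof has three steps. We first bound the probability of a violation in terms of the current schedule. We then count violations per packet for PAoI, and per unit time for AoI. Throughout, $h=\sqrt x$ and $x$ is large.

**Step 1: one schedule.** Condition on the history at a stopping time, and call this time zero. List the busy servers in the order of their packets, followed by the idle servers in the order of their planned starts. Let $r_j$ be the rate of the $j$th server in this list. Let $\tau_j$ be its planned start time, with $\tau_j=0$ if it is busy. Set $\tau_0=0$ and $\tau_{n+1}=\infty$. *Packet $j$* is the packet in service or planned on the $j$th server.

Put $b_k=r_1\cdots r_k/\theta_k$, with $b_0=1$. Then $\beta\le b_k\le1$, where $\beta=\mu_n^n/n!$.

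For $\tau_k\le s\le\tau_{k+1}$, let $E(k,s)$ be the event that the packets received in $(0,s+x]$ are exactly packets $1,\dots,k$, and that all of them are received after $s$.

**Lemma 1.** *For finite $s$ as above and any $H\in[s,s+x]$,*

$$\mathbb P(E(k,s))\ge b_k(s+x-H)^k\exp\Big(\sum_{j=1}^nr_j\min(\tau_j,H)-s-x\Big).\tag{6}$$

*Proof.* Impose the following conditions on the clocks.

- For $j\le k$, the $j$th clock has exactly one point in $(\tau_j,s+x]$, and this point lies after $H$. In mode P, these $k$ points are increasing in $j$.
- For $j>k$, the $j$th clock has no point in $(\min(\tau_j,H),s+x]$.

The probability of these conditions is the right side of (6). Under them, there is no completion up to $H$, so the schedule is followed up to $H$. Whatever the source does afterwards, the only clock points in $(H,s+x]$ are those that deliver packets $1,\dots,k$. In mode P, their order ensures that none of these packets is preempted. ∎

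We also need the following consequence of (1). If $r\ne(\mu_1,\dots,\mu_n)$, then $\sum_kkr_k>\gamma$ by the rearrangement inequality. There are finitely many orders, so for large $x$ and every finite schedule,

$$\sum_{k=1}^nb_kx^ke^{\bar\tau-\tau_k}\ \ge\ \prod_{k=1}^n\Big(\frac{b_kx^k}{r_k}\Big)^{r_k}\ \ge\ Cx^\gamma.\tag{7}$$

**Step 2: PAoI.** Call the $l$th successful packet *violating* if $\Phi_l>x$. Consider a start that brings the number of busy servers to $k$, and take it as time zero. Any subsequent simultaneous starts are regarded as planned. The packet just started is packet $k$, and $\tau_1=\dots=\tau_k=0$.

Let $f$ be the conditional mean number of violating packets among this packet and those started after it before the next completion. For $j\ge k$ with $\tau_j<\infty$, packet $j$ is violating on $E(j,\tau_j)$. Hence $f$ is at least the sum of the probabilities of these events.

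If $\tau_n>h$, Lemma 1 with $s=0$ and $H=h$ gives $f\ge\beta e^{\mu_nh-x}$. For large $x$, this exceeds $e^{-x}$ times any fixed power of $x$.

If $\tau_n\le h$, Lemma 1 with $H=h$ gives

$$f\ge(1-h/x)^ne^{-x}\sum_{j=k}^nb_jx^je^{\bar\tau-\tau_j}.$$

For $k=1$, the sum is at least $Cx^\gamma$ by (7). For $k\ge2$, we use $\tau_1=\dots=\tau_k$ to split the term $j=k$ among the indices $1,\dots,k$. By (1), the sum is then at least

$$\frac\beta n\sum_{j=1}^nx^{\max(j,k)}e^{\bar\tau-\tau_j}\ \ge\ \frac\beta n\,x^{\sum_jr_j\max(j,k)}\ \ge\ \frac\beta n\,x^{\gamma+\mu_n}.$$

In all cases, therefore, $f\ge f_k$, where

$$f_1=(1-h/x)^nCx^\gamma e^{-x},\qquad f_k=\frac{\beta}{2n}x^{\gamma+\mu_n}e^{-x}\quad(k\ge2).$$

Divide time into epochs at the completions. A start made at a completion instant belongs to the new epoch. Condition on the history at the beginning of an epoch, and let $N$ and $V$ be the numbers of packets and of violating packets started in it.

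At most one start in the epoch brings the number of busy servers to $k$. If $q_k$ is the probability of such a start, then $\mathbb E[V]\ge q_kf_k$. Since $\mathbb E[N]=\sum_kq_k$, we obtain

$$\mathbb E[V]\ge p\,\mathbb E[N],\qquad p=\Big(\sum_{k=1}^n\frac1{f_k}\Big)^{-1}=(1-o(1))\,Cx^\gamma e^{-x}.$$

Sum this inequality over the epochs that begin before the $L$th start has been made. Whether an epoch is included is known at its beginning. The included epochs contain at least $L$ and at most $L+n$ starts, so their violating packets are among the first $L+n$ successful packets. Thus $\sum_{l\le L+n}\mathbb P(\Phi_l>x)\ge pL$, and $p_\Phi^\pi(x)\ge p$.

**Step 3: AoI.** We use the same epochs with one change. If $\tau_1>h$ at the beginning of an epoch, the system is empty, and we end the epoch after $h/2$ time units.

Take the beginning of an epoch as time zero. Let $M$ be its conditional mean length, and let $W$ be the conditional mean measure of the times $s$ in the epoch for which $\Delta(s+x)>x$. If $\tau_k<s<\tau_{k+1}$, the event $E(k,s)$ implies that no completion occurs by time $s$ and that $\Delta(s+x)>x$. Also, $M\le\tau_1+1/\mu_n$ whenever $\tau_1\le h$. There are three cases.

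*Case 1: $\tau_1>h$.* Lemma 1 with $k=0$, $H=h$ and $s\le h/2$ gives $W\ge e^{h/2-x}M$.

*Case 2: $\tau_1\le h$ and $\tau_n>2h$.* Integrating (6) over $s\in[\tau_1,\tau_1+1]$ with $H=2h$ gives $W\ge\beta e^{\mu_nh-1-x}$, while $M\le h+1/\mu_n$.

*Case 3: $\tau_1\le h$ and $\tau_n\le2h$.* Integrate (6) over $s\in[0,3h]$ with $H=3h$. Writing $3h$ in place of $\tau_{n+1}$, we get

$$\begin{aligned}We^x&\ge(1-3h/x)^n\sum_{k=0}^nb_kx^k\big(e^{\bar\tau-\tau_k}-e^{\bar\tau-\tau_{k+1}}\big)\\&\ge(1-o(1))\sum_{k=0}^nb_kx^ke^{\bar\tau-\tau_k}.\end{aligned}$$

The second inequality uses $b_{k-1}x^{k-1}\le b_kx^k/(\beta x)$ and $e^{-3h}\le e^{-h}e^{-\tau_n}$.

Put $\delta=\max(\tau_1-\ln x,0)$. The terms $k=0$ and $k=1$ sum to

$$(e^{\tau_1}+b_1x)e^{\bar\tau-\tau_1}\ge e^\delta b_1xe^{\bar\tau-\tau_1}.$$

Applying (1) and (7) with this extra factor in the first term gives

$$We^x\ge(1-o(1))\,Cx^\gamma e^{r_1\delta}\ge(1-o(1))\,Cx^\gamma(1+\mu_n\delta).$$

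On the other hand, $M\le\ln x+\delta+1/\mu_n\le(\ln x+1/\mu_n)(1+\mu_n\delta)$.

In all three cases, $W\ge p'M$ for a deterministic $p'=(1-o(1))Cx^\gamma e^{-x}/\ln x$. Now sum over the epochs that begin before $T$. They cover $[0,T)$, and the last one extends beyond $T$ by at most $h+1/\mu_n$ in expectation. Hence

$$\int_0^T\mathbb P(\Delta(s+x)>x)\,ds\ge p'T-h-1/\mu_n.$$

Therefore $p_\Delta^\pi(x)\ge p'$, which completes the lower bounds of Theorem 1.

### C. Freezing Policies That Attain the Bounds

Consider $\mathrm{FP}(F_1,\dots,F_n)$ with

$$F_1\to\infty,\qquad F_1\le\ln x+O(1),\qquad F_k=\ln x+O(1)\quad(k\ge2).\tag{8}$$

Let $\underline F$ and $\overline F$ be the smallest and largest $F_k$. In this subsection,

$$\tau_k=F_1+\dots+F_k,\qquad\bar\tau=\sum_{k=1}^n\mu_k\tau_k,\qquad S_k=a_kx^ke^{\bar\tau-\tau_k},\qquad S=\sum_{k=0}^nS_k,$$

with $\tau_0=0$. Under (8), $S_k=\Theta(x^\gamma)$ for $k\ge1$, and $S_0=\Theta(e^{F_1}x^{\gamma-1})$.

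**Proposition 2.** *In either mode, a policy satisfying (8) has*

$$p_\Phi^\pi(x)\le(1+o(1))Se^{-x},\qquad p_\Delta^\pi(x)\le(1+o(1))Se^{-x}/\underline F.$$

The proof again has three steps.

**Step 1: an exponent for each set of busy servers.** For sets $A,B\subseteq[n]$, define

$$\omega(A)=\sum_{i\in A}\mu_i\,|A\cap[i]|,\qquad\varphi(B)=|B|+\omega([n]\setminus B).$$

Removing $i$ from $A$ lowers $\omega(A)$ by $\mu_i|A\cap[i]|+\sum_{j\in A,\,j>i}\mu_j$. This is at most $\mu(A)$ because the rates are sorted. Consequently, $\varphi(B\cup\{i\})\ge\varphi(B)+\mu(B)$ for $i\notin B$, and so

$$\varphi(B)\le\varphi([m])-\mu_n\qquad\text{if }B\subsetneq[m]\text{ and }m\ge2.\tag{9}$$

Also, $\varphi([m])=m+\sum_{j>m}(j-m)\mu_j$ and $\varphi(\emptyset)=\varphi([1])=\gamma$.

**Step 2: violations following one start.** Put $w_1=S_0+S_1$ and

$$w_m=a_mx^m\exp\Big(\sum_{j>m}\mu_j(\tau_j-\tau_m)\Big),\qquad m\ge2.$$

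Then $w_m=\Theta(x^{\varphi([m])})$ for every $m\ge1$.

**Lemma 2.** *Suppose that, just after a start, the largest index of a busy server is $m$. Uniformly in $y\ge x$, the conditional probability that no later packet is received within $y$ time units is at most $(1+o(1))(y/x)^ne^{-y}w_m$.*

*Proof.* Take the start as time zero. Call the packets then in service *old*, and later packets *new*. We integrate (2) over the lists in which only old packets complete. To bound $J$, continue each trajectory beyond $y$ with no further completions, and count all idle time. Each server receives at most one new packet.

Put $\Lambda=(n+1)\overline F$ and $\xi_0=0$. Call the $j$th completion *isolated* if $\xi_j-\xi_{j-1}>\Lambda$. While some server is idle, starts occur at least once every $\overline F$ time units. Thus, just before an isolated completion, all servers are busy and the most recent start is more than $\overline F$ in the past. Each isolated completion therefore causes an immediate start.

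Let $A$ be the set of servers that receive a new packet before the first isolated completion, or at any time if there is none. Let $B=[n]\setminus A$, and let $g$ be the number of isolated completions. Then $B\subseteq[m]$ and $g\le|B|$.

While a server $i\in A$ waits, starts can occur only on servers of $A$ with smaller index. Its idle time is therefore at most $\overline F|A\cap[i]|$.

Servers of $B$ can be idle only after the first isolated completion. From then on, some server holds a new packet, so the total rate of the idle servers is at most $1-\mu_n$. Every such idle instant lies within $\overline F$ before a start on $B$ other than the $g$ immediate ones. There are at most $|B|-g$ of these starts. Altogether,

$$J\le\overline F\big[\omega(A)+(1-\mu_n)(|B|-g)\big].\tag{10}$$

Lists with a given sequence of servers and a given set of $g$ isolated indices have volume at most $y^g\Lambda^n$. Since $e^{\overline F}=O(x)$, all lists with given $B$ and $g$ contribute at most

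$$(y/x)^ne^{-y}\,O\big(x^{\varphi(B)-\mu_n(|B|-g)}\ln^nx\big).$$

By (9), this is negligible compared with $(y/x)^ne^{-y}w_m$, except in two cases.

*Case 1: $B=[m]$ and $g=m$.* All $m$ old packets are received, and each of their servers restarts immediately. Server $j>m$ starts at time $\tau_j-\tau_m$, so $J=\sum_{j>m}\mu_j(\tau_j-\tau_m)$. There are $m!/\theta_m$ possible orders of completion, each of volume at most $y^m/m!$. The contribution is at most $a_my^me^{J-y}$. This accounts for $w_m$ when $m\ge2$, and for $S_1$ when $m=1$.

*Case 2: $m=1$ and $B=\emptyset$.* The only completion is on server 1, at a time $\xi\le\Lambda$. If $\xi>F_2$, server 2 is idle for at most $\overline F$, rather than the $2\overline F$ allowed in (10). Then $J\le\overline F(\gamma-\mu_2)$, and the contribution is negligible.

If $\xi<F_2$, the system empties, and each server $j$ receives its new packet at time $\max(\xi,F_1)+\tau_j-\tau_1$. The contribution, divided by $e^{-y}$, is at most

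$$\begin{aligned}\int_0^{F_2}\mu_1e^{\max(\xi,F_1)+\bar\tau-\tau_1-\mu_1\xi}\,d\xi&\le e^{\bar\tau-\tau_1}\big(e^{F_1}+F_2e^{(1-\mu_1)F_2}\big)\\&=S_0+O(x^{\gamma-\mu_1}\ln x).\end{aligned}$$

This accounts for the remaining part of $w_1$. ∎

**Step 3: counting starts.** The service system regenerates at each start into an empty system. Call the interval between two such starts a *cycle*.

Starts are at least $\underline F$ apart. After any start, the system empties within $\underline F$ with probability at least $1-ne^{-\mu_n\underline F}$. Hence a cycle contains $1+o(1)$ starts on average. Moreover, the mean number of further starts during the service of any packet is at most $\sum_{j\ge1}e^{-j\mu_n\underline F}=o(1)$.

Let $N_m$ be the mean number of starts on server $m$ in a cycle. By the last observation, the mean number of starts just after which server $m$ is busy is at most $(1+o(1))N_m$. A start on server $m+1$ requires servers $1,\dots,m$ to remain busy for $F_{m+1}$ after the preceding start. Thus

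$$N_1\le1+o(1),\qquad N_{m+1}\le(1+o(1))\,N_me^{-\mu([m])F_{m+1}}.$$

Let $\nu_m$ be the mean number of starts in a cycle just after which the largest busy index is $m$. Iterating the recursion gives

$$\nu_m\le(1+o(1))\exp\Big(-\sum_{j<m}\mu_j(\tau_m-\tau_j)\Big),$$

and hence $\sum_m\nu_mw_m\le(1+o(1))S$. By Lemma 2, the mean number of successful packets started in a cycle that have $\Phi_l>y$ is at most

$$(1+o(1))\,S\,(y/x)^ne^{-y},\qquad y\ge x.\tag{11}$$

The last packet of every cycle is successful. The first $L$ successful packets therefore start within the first $L$ cycles, and (11) at $y=x$ proves the PAoI bound.

For AoI, the time in $[0,T]$ during which $\Delta(t)>x$ is at most $d_1+\sum_{l:\,t_l\le T}\max(\Phi_l-x,0)$. At most $1+T/\underline F$ cycles begin by time $T$. Integrating (11), and using

$$\int_x^\infty(y/x)^ne^{-y}\,dy\le\frac{e^{-x}}{1-n/x},$$

proves the AoI bound. This completes the proof of Proposition 2. ∎

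*Completion of the proof of Theorem 1.* Under (4), the ratios $S_k/\mu_k$ are equal for $1\le k\le n$. The equality case of (1) gives $\sum_{k\ge1}S_k=Cx^\gamma$. Also, $S_0=O(x^\gamma/\ln x)$ and $\underline F\sim\ln x$. Proposition 2 therefore matches both lower bounds. ∎

The same proposition covers a single common freezing time, as used in F/P.

**Corollary 1.** *Fix $z>0$ and let all freezing times equal $\ln(x/z)$. In either mode, as $x\to\infty$, both violation probabilities are at most*

$$(1+o(1))\,\frac1C\sum_{k=0}^na_kz^{k-\gamma}$$

*times their infima. For $n=2$ in mode P, the freezing time $\ln(\mu_1x/4)$ gives a factor of at most $5/4+o(1)$.*

*Proof.* Here $S=x^\gamma\sum_{k=0}^na_kz^{k-\gamma}$ and $\underline F\sim\ln x$. For $n=2$ in mode P, we have $\gamma=1+\mu_2$ and $C=(\mu_1/2)^{\mu_2}$. With $z=4/\mu_1$, the limiting factor is

$$\frac{5+3\mu_2}{4}\,2^{-\mu_2}.\tag{12}$$

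This is at most $5/4$ because $2^{\mu_2}\ge1+\mu_2\ln2\ge1+3\mu_2/5$. ∎

**Remark.** The preemption rule is an essential assumption. Sending copies of one sample on several servers is covered by Theorem 1, since simultaneous starts are allowed. However, if the reception of *any* copy could cancel all the others, the servers could be pooled into one exponential server of rate one. ZW would then have the tail $(1+x)e^{-x}$. Such cancellation is available neither in our two modes nor in the policies of [3].

### D. Mean PAoI

Theorem 1 uses long freezes to minimize the PAoI tail. For the mean in mode P, no freezing is needed.

**Theorem 2.** *In mode P, every policy has mean PAoI at least $G=\prod_{i=1}^n(1+\mu_i)$. Every policy that keeps all servers busy attains $G$.*

*Proof.* In mode P, every received packet is successful. Let $B$ be the current set of busy servers. For $i\in B$, let $\alpha_i$ be the elapsed service time of its packet. Let $v_i$ be the product of $1+\mu_j$ over the busy servers $j$ that hold earlier packets. Define

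$$U=\sum_{i\in B}\mu_iv_i\alpha_i,\qquad G_B=\prod_{i\in B}(1+\mu_i).$$

A start does not change $U$. Between events, $U$ grows at rate $\sum_{i\in B}\mu_iv_i=G_B-1$, by telescoping.

A completion on server $j$ removes its packet and all earlier ones. For a later packet on server $i$, it replaces $v_i$ by the corresponding product $v_{ji}$ over the packets strictly between the two. Telescoping again gives $\sum_j\mu_jv_{ji}=v_i-1$, where the sum is over the servers holding packets earlier than that of $i$. The drift of $U$ is therefore

$$G_B-1+\sum_{i\in B}\mu_i\alpha_i\big(v_i-1-\mu(B)v_i\big).$$

It follows that $Z(t)=t+U(t)+\sum_{l:\,d_l\le t}(u_l-G)$ has drift

$$G_B-G\mu(B)+(1-\mu(B))U.\tag{13}$$

This is nonnegative, because $\mu(B)G/G_B\le\mu(B)e^{1-\mu(B)}\le1$. It is zero when all servers are busy.

We may assume that the mean PAoI is finite. Put $R_l=u_l+U(d_l)$. The packets in service just after $d_l$ have elapsed times at most $u_l$, so $0\le R_l\le Gu_l\le G\Phi_l$. Moreover,

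$$Z(d_{l+1})-Z(d_l)=\Phi_l+R_{l+1}-R_l-G.$$

This increment is integrable, and its mean equals the mean integral of (13) over $[d_l,d_{l+1}]$. Summing over $l$ gives

$$\sum_{l=1}^L\mathbb E[\Phi_l]\ge GL+\mathbb E[R_1]-\mathbb E[R_{L+1}].\tag{14}$$

Since the mean PAoI is finite, $\mathbb E[\Phi_{L+1}]$ is bounded along a subsequence, and so is $\mathbb E[R_{L+1}]$. Dividing by $L$ proves the lower bound.

If all servers are kept busy, completions form a Poisson process of rate one, so every $\Phi_l\le d_{l+1}$ is integrable. Then (14) holds with equality. Since $R_{L+1}\ge0$, the mean PAoI is at most $G$. ∎

## VI. Numerical Examples

Table I evaluates (3) for three systems. The first two have the rate ratios used in the mean AoI and PAoI plots of [3]. The work-conserving AoI tail is asymptotic to $a_nx^ne^{-x}$, and the optimal one to $Cx^\gamma e^{-x}/\ln x$. The entries are limiting constants, and we make no claim about the accuracy of these asymptotics at moderate thresholds.

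**Table I.** Exponents and leading constants.

| Rates | $n$ | $\gamma$ | $a_n$, mode D | $C$, mode D | $a_n$, mode P | $C$, mode P |
|---|---|---|---|---|---|---|
| $(1/2,1/2)$ | 2 | $3/2$ | 0.250 | 0.707 | 0.125 | 0.500 |
| $(5/6,1/6)$ | 2 | $7/6$ | 0.139 | 0.970 | 0.0694 | 0.864 |
| $(1/3,1/3,1/3)$ | 3 | $2$ | 0.0370 | 0.333 | 0.00617 | 0.146 |

For two identical servers, preemption alone asymptotically halves the AoI violation probability of ZW. Optimal freezing divides it by a further factor asymptotic to $\frac14\sqrt x\ln x$. The factor (12) for deterministic F/P is 1.149 in the first row and 1.225 in the second.

As a check against [3], integrating (5) for $n=2$ gives mean AoI $2+2\mu_1\mu_2$ in mode D and $2+\mu_1\mu_2$ in mode P. The first is the ZW formula of [3] in our time unit. For equal rates, the second is 10% smaller, which is the gain reported there for preemption alone.

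## VII. Conclusions and Future Work

We determined the large-threshold asymptotics of the smallest AoI and PAoI violation probabilities for a fixed set of parallel exponential servers, when only obsolete packets may be preempted. No policy improves the exponential decay rate of ZW. Logarithmic freezing, with the fastest servers used first, lowers the power of $x$ in the AoI tail from $n$ to $\sum_kk\mu_k$, and no causal policy lowers it further. With preemption at the source, mean PAoI is minimized without any freezing.

Our results do not determine the minimum mean AoI in these two modes, or the optimal policy at a finite threshold. Other directions are non-exponential service times, delayed acknowledgments, and a number of servers that grows with the threshold.
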